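# How Many Spare Votes Does a Politician Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agenda-setter elicits the values of $m$ voters for a public good through a deterministic, anonymous, dominant-strategy mechanism. Her proposal must then win a vote in which a share $\alpha$ of the voters may be overruled. Outvoted voters can pose as supporters and then vote no. With i.i.d. values, deterring one such voter ex post already rules out coalitions that are almost surely minimal. Suppose that up to $d\ge2$ outvoted voters can deviate together. For i.i.d. values, a continuous type-dependent outside option and a nondegenerate optimal uniform tax, I show that near-optimal mechanisms need at least $(1-o(1))\min\{d,\sqrt{\alpha(1-\alpha)m\ln m}\}$ spare votes with high probability. Two simple rules match the resulting payoff loss to leading order, up to $O(\sqrt m)$. In an example with aggregate uncertainty and large groups, simple majority is worth little more than a three-quarters rule would be without sabotage.

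## 1. Introduction

This paper studies how small a winning coalition can be when the proposer has to ask who would join it. The size principle of Riker (1962) predicts that she pays for no more votes than she needs. Valvassori Bolgè (2024) carries this prediction over to private information. His politician elicits values for a public good, respects the incentive constraints of all agents, and meets the participation constraints of a minimal winning coalition only.

In that model the vote is secret and follows the reports. The incentive constraints deter lying, and the participation constraints secure the votes of truthful agents. They do not deter an agent from lying and then voting no.

Consider three voters who value a project at $0.2$, $0.5$ and $0.8$. The politician needs two of them and charges each the lowest value reported by the others. No voter can affect his own payment, and only the first is outvoted. Now let him report $0.9$. The second voter is charged $0.8$ and turns against the proposal. The first joins him, and the proposal falls.

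I call this deviation *sabotage*. A mechanism is *$d$-resilient* if no group of at most $d$ outvoted voters can all gain by changing their reports and votes. I prove three lower bounds for deterministic, anonymous mechanisms.

First, with i.i.d. values and a quota short of unanimity, no $1$-resilient mechanism has a coalition that is almost surely minimal. This requires no collusion. Against a single voter, one spare vote always suffices.

Second, and this is the main result, I determine the margin needed against groups. Let $d\ge2$, let values be i.i.d. with a density bounded above and away from zero, and let the best uniform tax be nondegenerate. With high probability, every near-optimal mechanism has at least
$$(1-o(1))\min\Big\{d,\ \sqrt{\alpha(1-\alpha)\,m\ln m}\Big\}$$
spare votes. The bound covers arbitrary report-dependent provision and transfers, and needs no curvature assumption on the outside option. The constant is sharp.

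Third, the loss can be proportional to the electorate. Suppose that values are uniform on an interval of unknown location, and that the cost and the outside option are zero. When the interval is narrow, large groups of saboteurs remove about half of what the politician can charge above its lower end.

The idea behind the main result is that an unusually hostile electorate can disguise itself as a typical one. The politician must therefore either keep spare votes in typical electorates or give up her bill in hostile ones. The difficulty is to exclude every other escape, such as discounts for selected opponents. I do so by showing that deviations by pairs force taxes to be nearly uniform.

Section 2 describes applications and Section 3 discusses earlier work. Sections 4 and 5 set up the problem, and Section 6 treats a single saboteur. Section 7 states the main results and Section 8 draws their implications. Section 9 adds aggregate uncertainty and Section 10 concludes. Proofs are in the Appendix.

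## 2. Applications

The analysis concerns procedures in which a non-binding consultation precedes a binding vote.

**Legislatures.** A leader adjusts a bill after counting heads. Opponents who declare their support can lead her to bring a bill that cannot pass.

**Participatory budgeting and on-chain governance.** Surveys and preliminary polls help to set the scale and financing of a project. Answering them commits no one to a vote.

## 3. Related Literature

**Oversized coalitions.** Minimal coalitions are the benchmark in Riker (1962) and Baron and Ferejohn (1989). Larger ones arise from competing vote buyers (Groseclose and Snyder, 1996), promises of future benefits (Dahm and Glazer, 2015) and retaliation (Casas and Gonzalez-Eiras, 2019). Romer and Rosenthal (1979) and Tsai and Yang (2010) study proposers who are uncertain about the vote, and the latter obtain oversized coalitions. That a fixed proposal needs a safety margin is therefore familiar. What is new here is the converse: with large groups, eliciting values cannot reduce that margin to leading order.

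**Veto constraints.** The idea that an agent may lie and then reject the outcome comes from the literature on veto constraints; see Forges (1999) and Compte and Jehiel (2009). There, each agent can block the outcome alone. Under unanimity, dominant-strategy incentive compatibility and ex post participation already deter this deviation. Under majority rule they do not.

**Collusion and large populations.** Bierbrauer and Hellwig (2016) show that robustly coalition-proof mechanisms for a public good are voting mechanisms. Serizawa (2006) studies manipulation by pairs. Deng, Tao and Wang (2024) ask how large a majority must be to aggregate information against a coordinated minority. Here only outvoted agents coordinate, and they may also defeat the proposal. My proof uses the small-influence principle of Mailath and Postlewaite (1990) and Al-Najjar and Smorodinsky (2000). The disguise argument is akin to contamination arguments in robust statistics (Huber, 1964).

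**Closest contributions.** I take the environment, the timing and the anonymity of transfers from Valvassori Bolgè (2024). Chen and Eraslan (2014) study cheap talk before a majority vote among three legislators, with a proposer who cannot commit. To my knowledge, neither these papers nor the others above bound the margin over all anonymous mechanisms.

## 4. Model

There are $n$ agents: an agenda-setter and $m=n-1$ voters. Voter $i$ privately knows his type $\theta_i\in\Theta=[\underline\theta,\overline\theta]\subseteq[0,1]$.

I measure the public good by the benefit $y\in[0,1]$ that it yields, which is $\phi(g)$ in Valvassori Bolgè (2024). A voter who pays $t_i$ obtains $\theta_iy-t_i$. Provision costs $m\,c(y)$, where $c$ is Lipschitz. The agenda-setter has a known type $\theta_a\in[0,1]$ and obtains
$$\theta_ay+\sum_i t_i-m\,c(y).$$
Her expected payoff is denoted by $\Pi$. Bounding provision and scaling the cost by $m$ make electorates of different sizes comparable.

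A proposal needs $q$ votes, including that of the agenda-setter, who is committed to it. Thus it survives at most $s=n-q$ votes against, and I assume $1\le s\le m-1$. If it fails, voter $i$ obtains $v(\theta_i)$. The reservation utility $v$ is continuous.

The timing is as follows.

1. The agenda-setter commits to a mechanism.
2. Voters report their types, and the mechanism produces a proposal.
3. Voters vote. Their reports do not bind them.

A voter votes *sincerely* if he votes yes exactly when he weakly prefers the proposal to the outside option.

## 5. Resilient Mechanisms

A mechanism consists of Borel functions $y:\Theta^m\to[0,1]$ and $t_i:\Theta^m\to\mathbb R$. Its *dissenters* and its *margin* at $\theta$ are
$$D(\theta)=\{i:\theta_iy(\theta)-t_i(\theta)<v(\theta_i)\},\qquad M(\theta)=s-|D(\theta)|.$$
The other voters are *supporters*. The winning coalition has $q+M(\theta)$ members.

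**Definition 1.** A mechanism is *admissible* if:

1. it is anonymous, meaning that permuting the reports leaves $y$ unchanged and permutes the transfers;
2. $\theta_iy(\theta)-t_i(\theta)\ge\theta_iy(x,\theta_{-i})-t_i(x,\theta_{-i})$ for all $i$, $\theta$ and $x\in\Theta$;
3. $M(\theta)\ge0$ for all $\theta$.

When the other voters report $S\in\Theta^{m-1}$, I write $y(x;S)$ for provision after the report $x$. I write $W(x;S)$ for the utility that the proposal gives a truthful voter of type $x$.

**Definition 2.** An admissible mechanism is *$d$-resilient* if the following two conditions hold for every $\theta$, every $C\subseteq D(\theta)$ with $1\le|C|\le d$, and every $\theta'$ that agrees with $\theta$ outside $C$:
$$|C\cup D(\theta')|\le s,\tag{NS}$$
$$\theta_iy(\theta')-t_i(\theta')\le\theta_iy(\theta)-t_i(\theta)\quad\text{for some }i\in C.\tag{NG}$$

Suppose that the voters outside $C$ are truthful and sincere. If the no-sabotage condition (NS) fails, the members of $C$ can defeat the proposal, which each of them strictly prefers. If it holds, the proposal passes however they vote, and the no-gain condition (NG) says that they do not all benefit from it.

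A supporter can never gain alone. Hence $1$-resilience says exactly that truthful reporting with sincere voting is an ex post equilibrium.

Two mechanisms will serve as benchmarks. Both fix provision at a constant $y$. Let $w(x)=xy-v(x)$ be the largest payment that type $x$ accepts.

- Under the *rank rule* with parameter $k\in\{1,\dots,s\}$, voter $i$ pays the $k$-th smallest of the numbers $w(\theta_j)$, $j\ne i$.
- Under the *threshold rule* with tax $t\ge\min w$, voter $i$ pays $t$ if at most $s-1$ other voters have $w(\theta_j)<t$. Otherwise he pays $\min w$.

**Lemma 1.** *Both rules are admissible and satisfy (NG) for groups of every size. The rank rule is $d$-resilient if $k+\min\{d,k\}\le s$. The threshold rule is $d$-resilient for every $d$.*

## 6. A Single Saboteur

The case $d=1$ already shows the conflict between elicitation and minimal coalitions.

**Proposition 1.** *Consider an admissible mechanism.*

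*(i) It is $1$-resilient if and only if, whenever $M(\theta)=0$ and $i\notin D(\theta)$, we have $W(x;\theta_{-i})\ge v(x)$ for every $x\in\Theta$. In particular, it is $1$-resilient if $M\ge1$ everywhere.*

*(ii) If it is $1$-resilient and types are i.i.d., then $\Pr(M=0)<1$.*

By (i), each member of a minimal coalition must face a menu that every type would accept. This excludes a coalition in which the participation constraint binds at an interior type and lower types are overruled.

Theorem 2 of Valvassori Bolgè (2024) describes an optimum in which exactly $n-q$ agents are strictly worse off than under the outside option. By (ii), with i.i.d. types this cannot hold almost surely in an ex post equilibrium of an anonymous mechanism, unless reports bind votes.

## 7. Main Results

From now on $m\to\infty$, with the other primitives fixed.

**Assumption 1.** Types are i.i.d. with distribution $F$, whose density is bounded above and away from zero on $\Theta$. Moreover, $s=\lfloor\alpha m\rfloor$ for some $\alpha\in(0,1)$.

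Simple majority corresponds to $\alpha=1/2$.

A *uniform bill* $(y,p)$ provides $y$ and charges every voter $c(y)+p$, so that $p$ is the profit per voter. Type $x$ *opposes* it if $xy-c(y)-p<v(x)$. Let $A(y,p)$ be the $F$-measure of the opposing types, and let
$$\underline A(p)=\min_{y\in[0,1]}A(y,p).$$
The function $A$ is lower semicontinuous by Fatou's lemma, so the minimum exists. Both functions are non-decreasing in $p$.

**Assumption 2.** There are $p^*$, $y^*$ and $\lambda>0$ such that:

1. $\underline A(p^*+z)=\alpha+z/\lambda+O(z^2)$ as $z\to0$;
2. $y^*$ is the only minimizer of $A(\cdot,p^*)$;
3. $A(y^*,\cdot)$ is differentiable at $p^*$.

This nondegeneracy condition concerns only uniform bills, and Section 8 verifies it in examples. The bill $(y^*,p^*)$ is the best one for a continuum of voters, and $\lambda$ is the price of one vote. Define
$$u^*(x)=xy^*-c(y^*)-p^*-v(x),\qquad \sigma_m=\sqrt{\alpha(1-\alpha)\,m\ln m}.$$

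**Theorem 1.** *Let Assumptions 1 and 2 hold, let $d_m\ge2$, and let $0<\gamma<1/2$. Consider $d_m$-resilient mechanisms with $\Pi\ge mp^*-m^{1-\gamma}$ for all large $m$.*

*(i) For every $\varepsilon>0$,*
$$\Pr\Big(M\ge(1-\varepsilon)\min\{d_m,\sqrt{2\gamma}\,\sigma_m\}\Big)\to1.$$

*(ii) In probability, $y(\theta)\to y^*$ and $\frac1m\big|D(\theta)\,\triangle\,\{i:u^*(\theta_i)<0\}\big|\to0$.*

Let $V_m$ be the supremum of $\Pi$ over $d_m$-resilient mechanisms, and let $\kappa_m=\min\{d_m,\sigma_m\}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $d_m\ge2$. Then*
$$V_m=mp^*-(\lambda+o(1))\,\kappa_m+O(\sqrt m).$$
*A rank rule attains this expression when $d_m\le\sigma_m$, and a threshold rule attains it otherwise. Any $d_m$-resilient mechanisms with $\Pi\ge V_m-O(\sigma_m)$ satisfy $\Pr(M\ge(1-\varepsilon)\kappa_m)\to1$ for every $\varepsilon>0$.*

To see where $\sigma_m$ comes from, note that an electorate with $r\sigma_m$ more opponents than usual has probability about $m^{-r^2/2}$. If the excess opponents pose as supporters, the reports look typical. So either typical reports produce $r\sigma_m$ spare votes, or the politician abandons her bill in such electorates. The second choice costs about $m^{1-r^2/2}$, which exceeds the cost of the spare votes when $r<1$.

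## 8. Implications

### 8.1. Sharpness

Neither term of the minimum in Theorem 1 can be improved. Appendix A.5 constructs, for each $r>0$, a threshold rule with margin $(r+o(1))\sigma_m$ in probability. It meets the payoff requirement whenever $r>\sqrt{2\gamma}$. For $d_m\le\sigma_m$, the rank rule with $k=s-d_m$ also meets that requirement, and its margin is exactly $d_m$ when the $w(\theta_i)$ are distinct.

The term $\lambda\kappa_m$ is due to sabotage. If (NS) is dropped and (NG) is kept, the value is $mp^*+O(\sqrt m)$, by Lemma 6 and the rank rule with $k=s$.

### 8.2. The Value of Asking

The threshold rule asks each voter only whether he accepts one given bill. When $d_m\ge\sigma_m$, Theorem 2 shows that all finer screening is worth $o(\sigma_m)$.

### 8.3. The Shape of the Coalition

By Theorem 1(ii), the limiting set of supporters is $\{u^*\ge0\}$. It is an interval if $v$ is convex, and the complement of an interval if $v$ is concave. The shapes described by Valvassori Bolgè (2024) thus reappear in large electorates.

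For examples, let $F$ be uniform on $[0,1]$ and let $c(y)=y^2/2$.

If $v=0$, then $A(y,p)=\min\{1,y/2+p/y\}$ for $p>0$. Hence $\underline A(p)=\sqrt{2p}$ for $0<p<1/2$, and Assumption 2 holds with $p^*=\alpha^2/2$ and $y^*=\lambda=\alpha$.

If $v(x)=x-x^2/2-1/4$, then type $x$ opposes $(y,p)$ exactly when
$$(x-1+y)^2<2p+2(y-\tfrac12)^2.$$
Let $0<p<1/4$. This interval has length at least $\sqrt{8p}$, with equality only at $y=1/2$. If it extends beyond $[0,1]$, it covers at least $1/2+\sqrt p$ of $[0,1]$. For $\alpha\le1/2$, Assumption 2 therefore holds with $p^*=\alpha^2/8$, $y^*=1/2$ and $\lambda=\alpha/4$. The two ends outvote the middle.

## 9. Extension: Aggregate Uncertainty

With a known distribution, a large group of saboteurs would make the reports look implausible. This protection can disappear when the distribution is unknown.

Let $\Theta=[0,1]$, $v=0$, $c=0$ and $s=\lfloor\alpha m\rfloor$ with $\alpha\in(0,1)$. Fix $h\in(0,1)$. An unobserved state $\xi$ is uniform on $[0,1-h]$. Given $\xi$, types are i.i.d. and uniform on $[\xi,\xi+h]$. Define $V_m$ as before, and let
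$$R_m=\frac{V_m/m-\mathbb E\xi}{h}.$$
This is the payoff per voter above the lowest possible value, in units of $h$.

**Theorem 3.** *In this environment, let $d_m\ge2$ and $d_m/m\to\beta$. Put $\rho=\min\{\beta,\alpha/2\}$. Then*
$$\alpha-\rho\ \le\ \liminf R_m\ \le\ \limsup R_m\ \le\ \alpha-\rho+\frac{\rho^2h}{2(1-h)}.$$
*If (NS) is dropped and (NG) is kept, then $R_m\to\alpha$.*

Under simple majority with $\beta\ge1/4$, the bounds are $1/4$ and $1/4+h/(32(1-h))$. A three-quarters rule without sabotage yields $1/4$.

By Lemma 1, a rank rule is $d$-resilient with $\min\{d,\lceil s/2\rceil\}$ spare votes, whatever the prior. Theorem 3 shows that in this environment, as $h\to0$, no other mechanism saves a fixed fraction of the cost of those votes when $\beta>0$.

## 10. Conclusions

When reports do not bind votes, a politician needs spare votes to protect the information on which her proposal rests. For a known, regular distribution, their number grows with the size of the deviating group until it reaches $\sigma_m$. Under aggregate uncertainty, the cost of sabotage can be proportional to the electorate.

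These results concern deterministic, anonymous mechanisms and ex post deviations. They do not cover Bayesian implementation. When $d_m=O(\sqrt m)$, Theorem 1 still bounds the margin, but Theorem 2 does not separate its cost from the remainder.

## Appendix: Proofs

### A.1. Proof of Lemma 1

Both rules are anonymous. They are incentive compatible because a voter affects neither provision nor his own payment.

For the rank rule, order the numbers $w(\theta_i)$ as $w_{(1)}\le\dots\le w_{(m)}$. A voter with $w(\theta_i)<w_{(k+1)}$ pays $w_{(k+1)}$ and dissents. Every other voter pays $w_{(k)}$ and supports. Hence $|D|\le k$ everywhere, and $|C\cup D(\theta')|\le\min\{d,k\}+k$.

If only dissenters misreport, at least $m-k$ supporters still have values of at least $w_{(k+1)}$. Each deviator therefore pays at least $w_{(k+1)}$, which gives (NG).

For the threshold rule, let $N=\{i:w(\theta_i)<t\}$. If $|N|>s$, everyone pays $\min w$ and no one dissents. Otherwise $D(\theta)=N$. After a deviation by $C\subseteq N$, only members of $N$ report values below $t$. Thus $C\cup D(\theta')\subseteq N$, and each deviator still pays $t$. ∎

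### A.2. Proof of Proposition 1

For $C=\{i\}$, condition (NG) is incentive compatibility. Condition (NS) fails at a reported profile $\theta'$ exactly when $M(\theta')=0$, $i\notin D(\theta')$, and some type dissents when facing $\theta'_{-i}$. This proves (i).

For (ii), suppose that $M=0$ almost surely. Let $B_i$ indicate that $W(x;\theta_{-i})<v(x)$ for some $x$. By (i), $B_i=\mathbf 1_{i\in D}$ almost surely, so $\sum_iB_i=s$. Symmetry gives
$$\mathbb EB_1=\frac sm,\qquad \mathbb E[B_1B_2]=\frac{s(s-1)}{m(m-1)}<\frac{s^2}{m^2}.$$
Conditional on $\theta_3,\dots,\theta_m$, anonymity makes $B_1$ and $B_2$ i.i.d. Jensen's inequality then gives $\mathbb E[B_1B_2]\ge(\mathbb EB_1)^2$, a contradiction. ∎

### A.3. Nearly Uniform Taxes

Throughout this subsection, the mechanism is admissible and satisfies (NG) for pairs. Condition (NS) is not used. Implied constants depend on neither $m$ nor the mechanism.

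By the usual envelope argument, $y(\cdot;S)$ is non-decreasing and
$$W(x;S)=W(\underline\theta;S)+\int_{\underline\theta}^xy(u;S)\,du.$$
Let $\bar y(S)$ be the Lebesgue average of $y(\cdot;S)$ over $\Theta$. Write the chord joining the endpoints of the convex function $W(\cdot;S)$ as $x\bar y(S)-\tau(S)$. Define
$$\delta(S)=\int_\Theta|y(u;S)-\bar y(S)|\,du,\qquad p(S)=\tau(S)-c(\bar y(S)).$$
A subscript $i$ on $\bar y$, $\tau$, $\delta$ or $p$ denotes evaluation at $S=\theta_{-i}$. For every $x\in\Theta$,
$$x\bar y_i-\tau_i-\delta_i\le W(x;\theta_{-i})\le x\bar y_i-\tau_i.\tag{1}$$
In particular, a type who opposes the bill $(\bar y_i,p_i)$ dissents when facing $\theta_{-i}$. If $L_c$ is the Lipschitz constant of $c$, then (1) also gives
$$t_i(\theta)-c(y(\theta))\le p_i+\delta_i+(1+L_c)|y(\theta)-\bar y_i|.\tag{2}$$

**Lemma 2.** *If $i\ne k$ and $W(\theta_k;\theta_{-i})<v(\theta_k)$, then*
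$$W(\theta_k;\theta_{-k})\le W(\theta_k;\theta_{-i})+(\theta_k-\theta_i)\big(y(\theta)-y(\theta_i;\theta_{-k})\big).$$

*Proof.* Hold the other $m-2$ types fixed. If voters $i$ and $k$ both have type $\theta_k$, each obtains $W(\theta_k;\theta_{-i})$ and dissents. If both then report $\theta_i$, anonymity gives them equal utilities. So (NG) yields
$$W(\theta_k;\theta_{-i})\ge W(\theta_i;\theta_{-k})+(\theta_k-\theta_i)\,y(\theta_i;\theta_{-k}).$$
Incentive compatibility for a type $\theta_i$ who faces $\theta_{-k}$ yields
$$W(\theta_i;\theta_{-k})\ge W(\theta_k;\theta_{-k})-(\theta_k-\theta_i)\,y(\theta).$$
Add the two inequalities. ∎

**Lemma 3.** *For every $S$, we have $\tau(S)\le2-\min v$.*

*Proof.* Let $\Psi(S)=W(\overline\theta;S)+y(\underline\theta;S)$, and suppose that $\Psi(S)<\min v$. Obtain $S'$ by replacing one entry $x$ of $S$ with $\underline\theta$. Since $W(x;S)\le\Psi(S)<v(x)$, Lemma 2 applies with $\theta_k=x$ and $\theta_i=\underline\theta$. Together with the monotonicity of $y$, it gives
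$$W(x;S')\le W(x;S)+y(\underline\theta;S)-y(\underline\theta;S').$$
Since $y(\cdot;S')\le y(\cdot;S)$, the envelope formula gives
$$W(\overline\theta;S')-W(x;S')\le W(\overline\theta;S)-W(x;S).$$
Hence $\Psi(S')\le\Psi(S)$.

Repeating this for every entry gives $\Psi(\underline\theta,\dots,\underline\theta)<\min v$. Then all $m$ voters dissent when all have type $\underline\theta$, contrary to admissibility. Thus $W(\overline\theta;S)\ge\min v-1$ for all $S$. The claim follows from $\tau(S)=\overline\theta\bar y(S)-W(\overline\theta;S)$. ∎

By (2), transfers are bounded above. Thus $\Pi$ is well defined, and I disregard mechanisms with $\Pi=-\infty$.

**Lemma 4.** *Under Assumption 1, the expectations of $\delta_1$, $|y(\theta)-\bar y_1|$ and $|y(\theta_2;\theta_{-1})-\bar y_1|$ are $O(m^{-1/2})$.*

*Proof.* Let $x$ be an independent draw from $F$. Monotonicity, symmetry and the Cauchy–Schwarz inequality give
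$$\mathbb E|y(\theta)-y(x;\theta_{-1})|=2\,\mathbb E\big[y(\theta)(2F(\theta_1)-1)\big]=\frac2m\,\mathbb E\Big[y(\theta)\sum_i(2F(\theta_i)-1)\Big]\le\frac2{\sqrt m}.$$
Lebesgue measure on $\Theta$ has a bounded density with respect to $F$, so the first two estimates follow.

Let $\hat F$ be the empirical distribution of $\theta_{-1}$. By symmetry, the third expectation equals $\mathbb E\int|y(u;\theta_{-1})-\bar y_1|\,d\hat F(u)$. The integrand lies in $[0,1]$ and its sublevel sets are intervals. Replacing $\hat F$ with $F$ therefore changes the integral by at most $2\|\hat F-F\|_\infty$, and it turns the third expectation into the second.

Finally, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr(\|\hat F-F\|_\infty>u)\le2e^{-2(m-1)u^2}$. Hence $\mathbb E\|\hat F-F\|_\infty=O(m^{-1/2})$. ∎

**Lemma 5.** *Let Assumption 1 hold. Fix $p_0$ such that $\underline A(p_0-\eta)>0$ for some $\eta>0$, and put $X_i=(p_i-p_0)^+$. Then $\mathbb E|X_1-X_2|=O(m^{-1/2})$.*

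*Proof.* The $X_i$ are uniformly bounded by Lemma 3. Write $\approx$ for equality up to $O(m^{-1/2})$. Define
$$\omega(x,y)=\min\big\{1,\ (v(x)-xy+c(y)+p_0)^+/\eta\big\},\qquad\bar\omega(y)=\int\omega(x,y)\,dF(x).$$
Then $\omega(x,y)>0$ exactly when $x$ opposes $(y,p_0)$, and $\bar\omega(y)\ge\underline A(p_0-\eta)$.

The function $\omega$ is Lipschitz in $y$, uniformly in $x$. Put $\omega_k=\omega(\theta_k,y(\theta))$. By Lemma 4, $\mathbb E|\omega_k-\omega(\theta_k,\bar y_i)|\approx0$ for all $i$ and $k$.

Let $Z(y)=\frac1m\sum_k\omega(\theta_k,y)-\bar\omega(y)$. We have $\|Z\|_\infty\le|Z(0)|+\int_0^1|Z'(y)|\,dy$. Both $Z(0)$ and, for almost every $y$, $Z'(y)$ are averages of bounded, centered i.i.d. variables. Hence $\mathbb E\|Z\|_\infty\approx0$.

*Step 1: a one-sided bound.* Suppose that $X_1>X_2$ and $\omega(\theta_2,\bar y_1)>0$. Then $p_1>p_0$, so $\theta_2$ opposes $(\bar y_1,p_1)$ and $W(\theta_2;\theta_{-1})<v(\theta_2)$. Lemma 2 and (1) give
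$$X_1-X_2\le p_1-p_2\le(1+L_c)|\bar y_1-\bar y_2|+\delta_2+|y(\theta)-y(\theta_1;\theta_{-2})|.$$
By Lemma 4, $\mathbb E[(X_1-X_2)^+\omega_2]\approx0$.

*Step 2: the other side.* Since $\theta_2$ is independent of $(X_2,\bar y_2)$,
$$\mathbb E[X_2\omega_2]\approx\mathbb E[X_2\,\omega(\theta_2,\bar y_2)]=\mathbb E[X_2\,\bar\omega(\bar y_2)].$$
Since $(X_1,\bar y_1)$ is symmetric in $\theta_2,\dots,\theta_m$,
$$\mathbb E[X_1\omega_2]\approx\mathbb E\Big[X_1\,\frac1m\sum_k\omega(\theta_k,\bar y_1)\Big]\approx\mathbb E[X_1\,\bar\omega(\bar y_1)].$$
The two right-hand sides are equal by anonymity. Thus $\mathbb E[(X_1-X_2)\omega_2]\approx0$, and Step 1 gives $\mathbb E[|X_1-X_2|\,\omega_2]\approx0$.

*Step 3: removing the weight.* We have $\frac1m\sum_k\omega_k\ge\underline A(p_0-\eta)-\|Z\|_\infty$. Therefore
$$\underline A(p_0-\eta)\,|X_1-X_2|\le\frac1m\sum_k\big(|X_1-X_k|+|X_2-X_k|\big)\omega_k+\|Z\|_\infty|X_1-X_2|.$$
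Take expectations and use Step 2 and symmetry. ∎

I now convert Lemma 5 into a bound on the payoff. Let Assumption 2 hold, and put $\psi(z)=(\lambda+Lz)^+$. If the constant $L$ is large enough, then for all $z\in\mathbb R$,
$$\psi(z)\big(\underline A(p^*+z)-\alpha\big)\ge z+\min\{z^2,|z|\}.\tag{3}$$
To check this, choose $K,z_0>0$ such that $Kz_0\le1/(2\lambda)$ and $\underline A(p^*+z)-\alpha\ge z/\lambda-Kz^2$ for $|z|\le z_0$. Take $L\ge\lambda/z_0$.

- If $z\le-\lambda/L$, the left side is zero and the right side is non-positive.
- If $-\lambda/L\le z\le z_0$, the left side is at least $z+z^2\big(L/(2\lambda)-\lambda K\big)$, which is at least $z+z^2$ for large $L$.
- If $z>z_0$, monotonicity of $\underline A$ makes the left side at least $Lzz_0/(2\lambda)$, which is at least $2z$ for large $L$.

Fix such an $L$, large enough that also $\underline A(p^*-2\lambda/L)>0$. Define
$$\Gamma(y,z)=\psi(z)\big(A(y,p^*+z)-\alpha\big)-z.$$
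This function is lower semicontinuous, and $\Gamma\ge\min\{z^2,|z|\}$ by (3). By Assumption 2 it vanishes only at $(y^*,0)$. By compactness, it is bounded away from zero outside each neighborhood of that point.

Put $z_i=p_i-p^*$ and $\bar\psi=\frac1m\sum_i\psi(z_i)$.

**Lemma 6.** *Under Assumptions 1 and 2,*
$$\Pi\le mp^*-m\,\mathbb E\,\Gamma(\bar y_1,z_1)-\mathbb E[\bar\psi M]+O(\sqrt m).$$

*Proof.* By (2) and Lemma 4, $\Pi\le mp^*+m\,\mathbb Ez_1+O(\sqrt m)$. By (1) and independence, $\Pr(1\in D\mid\theta_{-1})\ge A(\bar y_1,p_1)$. Hence
$$\mathbb Ez_1+\mathbb E\,\Gamma(\bar y_1,z_1)\le\mathbb E\big[\psi(z_1)(\mathbf 1_{1\in D}-\alpha)\big]=\mathbb E\Big[\frac1m\sum_i\psi(z_i)(\mathbf 1_{i\in D}-\alpha)\Big].$$
Lemma 5 with $p_0=p^*-\lambda/L$ gives $\mathbb E|\psi(z_i)-\bar\psi|=O(m^{-1/2})$. The right side is therefore at most $\mathbb E[\bar\psi\,(|D|/m-\alpha)]+O(m^{-1/2})$. Finally, $\bar\psi\ge0$ and $|D|/m-\alpha\le-M/m$. ∎

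### A.4. Proof of Theorem 1

Lemma 6 and the payoff requirement give $\mathbb E\,\Gamma(\bar y_1,z_1)=O(m^{-\gamma})$. By Markov's inequality and Lemma 4, for each fixed $\eta'>0$,
$$\Pr\big(|\bar y_1-y^*|+|z_1|+\delta_1>\eta'\big)=O(m^{-\gamma}).\tag{4}$$
Together with Lemma 4, this gives $y(\theta)\to y^*$ in probability.

*Step 1: who dissents.* Fix $\eta>0$, and let $J_-=\{u^*<-\eta\}$ and $J_+=\{u^*>\eta\}$. Call voter $i$ *regular* if
$$|W(x;\theta_{-i})-v(x)-u^*(x)|\le\eta/2\quad\text{for all }x\in\Theta.$$
By (1) and (4), a voter is irregular with probability $O(m^{-\gamma})$. A regular voter with a type in $J_+$ supports the proposal, so
$$\mathbb E\,\big|\{i\in D:\theta_i\in J_+\}\big|=O(m^{1-\gamma}).\tag{5}$$

Partition $\Theta$ into finitely many intervals of equal length at most $\eta/2$. Choose $\nu>0$ such that each has probability at least $2\nu$. By the inequalities of Markov and Chebyshev, with probability $1-O(m^{-\gamma})$ there are fewer than $\nu m$ irregular voters and each interval contains at least $\nu m$ types.

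On this event, take any $k$ with $\theta_k\in J_-$, and a regular voter $i$ whose type lies in the same interval. Then $W(\theta_k;\theta_{-i})<v(\theta_k)-\eta/2$. If $i=k$, voter $k$ dissents. If $i\ne k$, he dissents by Lemma 2, whose last term is at most $\eta/2$. Thus
$$\Pr(\text{some voter with a type in }J_-\text{ is a supporter})=O(m^{-\gamma}).\tag{6}$$

Let $b_\pm$ be the $F$-measure of $J_\pm$. The function $A(y^*,\cdot)$ is continuous at $p^*$ with value $\alpha$. Hence $b_-\to\alpha$ and $b_+\to1-\alpha$ as $\eta\to0$. Part (ii) now follows from (5) and (6).

*Step 2: the disguise.* Fix $\varepsilon\in(0,1)$, and choose $\eta$ so small that
$$\gamma':=\gamma\,(1-\varepsilon/2)^2\,\alpha(1-\alpha)\Big(\frac1{b_-}+\frac1{b_+}\Big)<\gamma.$$
Let $j=\min\{d_m,\lfloor(1-\varepsilon/2)\sqrt{2\gamma}\,\sigma_m\rfloor\}$.

Draw $\theta'$ from $F^m$, and let $N_\pm$ count its entries in $J_\pm$. Let $T$ be the event that $|N_\pm-b_\pm m|\le\sqrt m\,(\ln m)^{1/4}$ for both signs. Then $\Pr(T)\to1$.

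On $T$, choose a uniformly random set $C$ of $j$ voters with $\theta'_i\in J_+$. Replace their types with independent draws from $F$ conditional on $J_-$, and call the result $\theta$. I will treat $\theta$ as the true profile and $\theta'$ as the reported one.

Consider the measure $E\mapsto\Pr(T\text{ and }\theta\in E)$. It is carried by profiles with counts $N_-+j$ and $N_+-j$, where $N_\pm$ satisfy the bounds defining $T$. Summing over the possible sets $C$, its density with respect to $F^m$ at such a profile is
$$\frac{\binom{N_-+j}{j}}{\binom{N_+}{j}}\Big(\frac{b_+}{b_-}\Big)^j=\prod_{l=1}^j\frac{N_-+l}{b_-m}\cdot\frac{b_+m}{N_+-l+1}.$$
Since $j=O(\sqrt{m\ln m})$, the logarithm of the $l$-th factor is
$$\frac lm\Big(\frac1{b_-}+\frac1{b_+}\Big)+O\Big(\frac{(\ln m)^{1/4}}{\sqrt m}\Big),$$
uniformly in $l$. The logarithm of the density is therefore
$$\frac{j^2}{2m}\Big(\frac1{b_-}+\frac1{b_+}\Big)+o(\ln m)\le(\gamma'+o(1))\ln m.$$
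By (6), the probability that $T$ occurs and $C\not\subseteq D(\theta)$ is at most $m^{\gamma'-\gamma+o(1)}$, which tends to zero.

*Step 3: the vote.* When $C\subseteq D(\theta)$, condition (NS) gives $|C\cup D(\theta')|\le s$. Equivalently,
$$M(\theta')\ge j-|C\cap D(\theta')|.$$
By (5) and the uniform choice of $C$, we have $\mathbb E[|C\cap D(\theta')|\,\mathbf 1_T]=O(jm^{-\gamma})$. Hence $M(\theta')\ge(1-\varepsilon/3)j$ with probability tending to one. For large $m$, this is at least $(1-\varepsilon)\min\{d_m,\sqrt{2\gamma}\,\sigma_m\}$. Since $\theta'$ has law $F^m$, part (i) follows. ∎

### A.5. Proof of Theorem 2

Put $G=A(y^*,\cdot)$. The function $G-\underline A$ is non-negative, vanishes at $p^*$ and is differentiable there. Hence $G(p^*)=\alpha$ and $G'(p^*)=1/\lambda$.

*The threshold rule.* Fix $r>0$. Use provision $y^*$ and the tax $c(y^*)+p$, where $p=p^*-r\lambda\sigma_m/m$. Then $G(p)=\alpha-(r+o(1))\sigma_m/m$, and the tax exceeds $\min w$ for large $m$.

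A voter pays the reduced amount only when a binomial variable $B$ with parameters $m-1$ and $G(p)$ reaches $s$. Bernstein's inequality states that
$$\Pr(B\ge\mathbb EB+u)\le\exp\Big(-\frac{u^2}{2\operatorname{Var}B+2u/3}\Big).$$
This event therefore has probability at most $m^{-r^2/2+o(1)}$, and
$$\Pi\ge mp^*-r\lambda\sigma_m-m^{1-r^2/2+o(1)}.\tag{7}$$
For $r>1$ the last term is $o(\sqrt m)$. By Chebyshev's inequality, $M/\sigma_m\to r$ in probability.

*The rank rule.* Let $0\le d\le\sigma_m$, and use provision $y^*$ with $k=s-d$. Let $H$ be the quantile function of $\theta_1y^*-c(y^*)-v(\theta_1)$. It is bounded, with $H(\alpha)=p^*$ and $H'(\alpha)=\lambda$. For each $\varepsilon\in(0,1)$ there is thus a constant $K_\varepsilon$ such that
$$H(u)\ge p^*-(\lambda+\varepsilon)|u-\alpha|-K_\varepsilon(u-\alpha)^2\quad\text{for all }u\in(0,1).$$
The profit $t_i-c(y^*)$ is distributed as $H(U)$, where $U$ is the $k$-th smallest of $m-1$ independent uniform variables. This variable has mean $k/m$ and variance at most $1/m$. Hence
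$$\Pi\ge mp^*-(\lambda+\varepsilon)(d+1+\sqrt m)-O(K_\varepsilon\ln m).\tag{8}$$
Let $r\downarrow1$ in (7) and $\varepsilon\downarrow0$ in (8), sufficiently slowly. With Lemma 1, this gives the lower bound on $V_m$.

*The upper bound.* Consider $d_m$-resilient mechanisms with $\Pi\ge V_m-O(\sigma_m)$. By the lower bound, they meet the payoff requirement of Theorem 1 for every $\gamma<1/2$. Thus $\Pr(M\ge(1-\varepsilon)\kappa_m)\to1$ for every $\varepsilon>0$, which is the last claim of the theorem.

By (4), $z_1\to0$ in probability. The $\psi(z_i)$ are uniformly bounded, so $\bar\psi\to\lambda$ in probability. Since $\bar\psi M\ge0$, it follows that $\mathbb E[\bar\psi M]\ge(\lambda-o(1))\kappa_m$. Applying Lemma 6 to mechanisms with $\Pi\ge V_m-1$ completes the proof. ∎

### A.6. Proof of Theorem 3

The rank rule with $y=1$ and $k=s-\min\{d_m,\lceil s/2\rceil\}$ is $d_m$-resilient by Lemma 1. Each voter's expected payment is $\mathbb E\xi+hk/m$, and $k/m\to\alpha-\rho$. This proves the lower bound.

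For the upper bound, take any sequence of $d_m$-resilient mechanisms. Let $\chi(\theta)$ be the lowest type of a supporter, and put $e=\chi(\theta)-\xi\in[0,h]$. A subscript $\xi$ denotes conditioning on the state.

*Step 1: $\Pi/m\le\mathbb E\xi+\mathbb Ee+o(1)$.* Fix $\xi$ and $\eta>0$. Restrict the mechanism to the type space $[\xi,\xi+h]$, and apply Lemmas 2–5 there. We have $p_i=\tau_i$, and $\underline A(p)>0$ for all $p>\xi$. Put $X_i=(\tau_i-\xi-\eta)^+$ and $\bar X=\frac1m\sum_iX_i$. Lemma 5 gives $\mathbb E_\xi|X_i-\bar X|\to0$.

Let $k$ be a supporter of type $\chi$, and suppose that $|\theta_i-\chi|\le\eta$. Then $W(\chi;\theta_{-i})\ge-\eta$. Indeed, if this quantity is negative, then $i\neq k$ and Lemma 2 gives $0\le W(\chi;\theta_{-k})\le W(\chi;\theta_{-i})+\eta$. By (1), $\tau_i\le\chi+\eta$, so $X_i\le e$.

Partitioning $[\xi,\xi+h]$ into short intervals shows that, for some $\nu>0$, there are at least $\nu m$ such voters with probability tending to one. On that event,
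$$\bar X\le e+\frac1{\nu m}\sum_i|X_i-\bar X|.$$
The $X_i$ are bounded, so $\mathbb E_\xi\bar X\le\mathbb E_\xi e+o(1)$. By (2) and Lemma 4,
$$\mathbb E_\xi t_1\le\xi+\eta+\mathbb E_\xi e+o(1).$$
Transfers are uniformly bounded above, so Fatou's lemma allows integration over $\xi$. Let $\eta\to0$.

*Step 2: a low state imitates a higher one.* Fix $\varepsilon>0$, $0<b<\rho h$ and $0\le\xi\le1-h-b$. Draw $\theta$ in state $\xi$, and let $C=\{i:\theta_i<\xi+b\}$. Obtain $\theta'$ by adding $h$ to the type of each member of $C$. Then $\theta'$ has exactly the law of a profile in state $\xi+b$.

With probability tending to one, $1\le|C|\le d_m$ and more than $s$ voters have $\theta_i<\xi+\alpha h+\varepsilon$. On this event we cannot have both
$$\chi(\theta)>\xi+b\quad\text{and}\quad\chi(\theta')>\xi+\alpha h+\varepsilon.$$
The first inequality would give $C\subseteq D(\theta)$. The second would place all those voters in $C\cup D(\theta')$, contrary to (NS). Hence
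$$\Pr\nolimits_\xi(e>b)+\Pr\nolimits_{\xi+b}(e>\alpha h+\varepsilon-b)\le1+o(1).$$
Integrate over $\xi\in[0,1-h-b]$. Each term omits an interval of states of length $b$, so
$$\Pr(e>b)+\Pr(e>\alpha h+\varepsilon-b)\le1+\frac b{1-h}+o(1).\tag{9}$$
If $b>1-h$, inequality (9) holds trivially.

*Step 3: integration.* All voters with types below $\chi$ dissent, so admissibility gives $\Pr(e>\alpha h+\varepsilon)\to0$. Split $[0,\alpha h+\varepsilon]$ into two end intervals of length $\rho h$ and a middle interval, which is possible because $\rho\le\alpha/2$. By (9) and Fatou's lemma,
$$\mathbb Ee=\int_0^\infty\Pr(e>u)\,du\le\int_0^{\rho h}\Big(1+\frac b{1-h}\Big)db+(\alpha h+\varepsilon-2\rho h)+o(1).$$
The right side equals $(\alpha-\rho)h+\rho^2h^2/(2(1-h))+\varepsilon+o(1)$. Combining this with Step 1 and letting $\varepsilon\to0$ proves the upper bound.

If (NS) is dropped, Step 1 and the estimate $\Pr(e>\alpha h+\varepsilon)\to0$ remain valid, so $\limsup R_m\le\alpha$. The rank rule with $k=s$ attains this limit. ∎
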